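# Exact Identification of Singular Vector Autoregressive Models under Stability

Claude

*Autonomous unpublished manuscript*

## Abstract

If the Toeplitz matrix of a singular VAR($p$) model in $n$ variables has rank deficiency $s$, then $ns$ generic affine restrictions on the system parameters single out one solution of the Yule-Walker equations. We ask which restrictions single out a *stable* solution for almost every process. With at least two shocks, generic restrictions can produce arbitrarily large explosive roots. For processes whose Toeplitz matrix first becomes singular at order $p$, and for $2s<np$, we give a necessary and sufficient condition. Besides satisfying the rank condition, the restricted companion matrices must share an $s$-dimensional invariant subspace, on which their roots depend at most on one trace and are stable for almost all of its feasible values. This is proved for all equation-by-equation restrictions, and for arbitrary cross-equation restrictions if $s\le n-2$ and $(p+1)s<np$. For the same processes and $2s<np$, we list all exactly identifying zero restrictions.

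**Keywords:** Stochastic singularity, vector autoregressive models, exact identification, stability

**JEL classification:** C32, C50

## 1 Introduction

Singular vector autoregressive (VAR) models have fewer shocks than variables. They arise from dynamic factor models and from stochastically singular equilibrium models, and they are used for structural analysis (Forni et al., 2026). Their system parameters need not be identified, because the Toeplitz matrix $\Gamma_p$ in the Yule-Walker (YW) equations can have a rank deficiency $s>0$.

Deistler, Filler and Funovits (2011) choose a solution by retaining the first linearly independent regressors, and Chen et al. (2011) choose the solution of minimum norm. Both choices are stable for the processes considered here, whereas other solutions can be unstable (Chen et al., 2011). Both rules depend on $\Gamma_p$. Funovits and Braumann (2021), henceforth FB, let the modeler impose affine restrictions instead. They give conditions under which the restricted YW equations are solvable and have a unique solution. Their Proposition 2 shows that, for given $\Gamma_p$, almost every set of $ns$ restrictions has both properties.

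The model also requires stability. Every solution of the YW equations has $s$ roots which leave no mark on the process, and it is the restrictions that place them. If one of these roots is explosive, then no admissible system satisfies the restrictions. Which restrictions can be imposed in advance without this risk? In the language of Rubio-Ramírez, Waggoner and Zha (2010), which restrictions are *exactly identifying*?

Those authors, with the correction of Bacchiocchi and Kitagawa (2021), answer the corresponding question for zero restrictions that fix the rotation of the shocks in a non-singular model. Al-Sadoon and Zwiernik (2019) study uniqueness under affine restrictions in rational expectations and VARMA models. We know of no earlier answer for the system parameters of a singular VAR.

We show that generic restrictions fail whenever there are at least two shocks. We then characterize the restrictions that succeed, assuming that $\Gamma_{p-1}$ is non-singular and $2s<np$. Cross-equation restrictions are covered if, in addition, $s\le n-2$ and $(p+1)s<np$. The answer is very rigid. Take six variables, four lags, at most four shocks and $s=2$. About $4.4\times10^{14}$ patterns of zero restrictions generically pass the rank condition of FB, and exactly 21 of them are exactly identifying. The main step derives a common invariant subspace from a bound on eigenvalues. It resembles results on spaces of matrices with few eigenvalues (Atkinson, 1980; de Seguins Pazzis, 2013), but those concern spaces of maximal dimension and are not used here.

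Section 2 sets up the model and Section 3 describes the solutions of the YW equations. Section 4 treats generic restrictions, general affine restrictions and zero restrictions. The proofs are collected in the Appendix.

We write $A'$ for the transpose of $A$, and $\mathrm{Hom}(V,W)$ for the linear maps from $V$ to $W$. For a vector $u$ and a linear form $g$, the map $v\mapsto g(v)u$ is written $ug$. A linear map is *stable* if its spectral radius is less than one. A property is *generic* if it holds outside a proper algebraic subset. For $W\subseteq V$ and $\Phi:V\to V$, the pair $(\Phi,W)$ is *controllable* if $\sum_j\Phi^jW=V$. This property is unchanged when an element of $\mathrm{Hom}(V,W)$ is added to $\Phi$. We use the pole assignment theorem (Wonham, 1967): for a controllable pair, every real monic polynomial of degree $\dim V$ is the characteristic polynomial of an element of $\Phi+\mathrm{Hom}(V,W)$.

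## 2 Model

We consider the system
$$
y_t=A_1y_{t-1}+\dots+A_py_{t-p}+B\varepsilon_t=A_+x_{t-1}+B\varepsilon_t, \tag{1}
$$
where $y_t\in\mathbb R^n$ and $x_t=(y_t',\dots,y_{t-p+1}')'$. The white noise $\varepsilon_t$ has covariance $I_q$, and $\Sigma_u=BB'$ has rank $q$ with $1\le q<n$. A known matrix $A_0$ multiplying $y_t$ can be absorbed by passing to $A_0y_t$. Recovering $B$ from $\Sigma_u$ is a separate problem, for which we refer to FB.

Put $N=np$, and let $E\subseteq\mathbb R^N$ be spanned by the first $n$ unit vectors $e_1,\dots,e_n$. Then (1) reads $x_t=Fx_{t-1}+\tilde B\varepsilon_t$, where $F$ is the companion matrix of $A_+$ and $\tilde B=(B',0)'$. The companion matrices form an affine space with direction $\mathrm{Hom}(\mathbb R^N,E)$, and every pair $(F,E)$ is controllable. A system is admissible only if $F$ is stable, that is, if $\det(I_n-\sum_jA_jz^j)\ne0$ for $|z|\le1$. The econometrician observes the spectral density of the stationary solution.

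The modeler imposes
$$
C_S\,\mathrm{vec}(A_+')=c_S, \tag{2}
$$
where $C_S$ has full row rank. Let $\mathcal R$ be the affine space of companion matrices satisfying (2), and let $\mathcal D\subseteq\mathrm{Hom}(\mathbb R^N,E)$ be its direction. The restrictions are *equation-by-equation* if each of them involves only one row of $A_+$.

## 3 Solutions of the Yule-Walker Equations

Let $\Gamma_j$ be the covariance matrix of $j$ consecutive observations. The YW equations are $A_+\Gamma_p=\mathbb E(y_tx_{t-1}')$. Write
$$
\mathrm{rk}\,\Gamma_p=d=N-s,\qquad s\ge1 .
$$
For fixed $(n,p,q,s)$, let $\mathcal M$ be the set of spectral densities of stable systems (1) for which, in addition, $\Gamma_{p-1}$ is non-singular. This condition is void for $p=1$. It says that there are $s$ exact linear identities among $p$ consecutive observations, and none among fewer.

Let $\mathcal G$ be the set of $d$-dimensional subspaces $V$ with $V+E=\mathbb R^N$. Let $\mathcal F_V$ be the set of restrictions to $V$ of the companion matrices that leave $V$ invariant. Finally, put $\mathcal X=\{(V,\Phi):V\in\mathcal G,\ \Phi\in\mathcal F_V\}$.

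**Lemma 1.**

*(i) For a stable system, let $V$ be the column space of $\Gamma_p$ and $\Phi=F|_V$. The spectral density and the triple $(V,\Phi,\Sigma_u)$ determine each other. The solutions of the YW equations are the companion matrices that agree with $\Phi$ on $V$. A triple arises from a stable system if and only if $\Phi\in\mathcal F_V$ is stable and $(\Phi,\mathrm{span}\,\tilde B)$ is a controllable pair on $V$.*

*(ii) $\Gamma_{p-1}$ is non-singular if and only if $V\in\mathcal G$. In that case $W=V\cap E$ has dimension $m=n-s\ge q$, and $\mathcal F_V$ is an affine space with direction $\mathrm{Hom}(V,W)$.*

*(iii) Let $1\le s\le n-q$. Then $\dim\mathcal X=nd$, the pairs $(\Phi,W)$ are controllable for generic $V$, and almost every $(V,\Phi)\in\mathcal X$ with $\Phi$ stable arises from an element of $\mathcal M$.*

Thus $\mathcal M$ is non-empty exactly when $s\le n-q$. It is an open subset of the manifold of triples, and "almost every" refers to Lebesgue measure in local coordinates.

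**Definition.** The restrictions (2) are *exactly identifying* if, for almost every element of $\mathcal M$, the YW equations have exactly one stable solution in $\mathcal R$.

By Lemma 1, we may replace "almost every element of $\mathcal M$" by "almost every $(V,\Phi)\in\mathcal X$ with $\Phi$ stable". A solution $F$ has the $d$ eigenvalues of $\Phi$ and $s$ further ones, which we call the *extra roots*.

We say that the *rank condition* holds at $V$ if $D\mapsto D|_V$ is a bijection from $\mathcal D$ onto $\mathrm{Hom}(V,E)$. Equivalently, there are $ns$ restrictions and $\binom{I_n\otimes\Gamma_p}{C_S}$ has full column rank, as in FB.

The next lemma converts stability, which is an inequality, into algebraic identities.

**Lemma 2.** *Let $(\Phi_0,W)$ be a controllable pair on $V$, with $k=\dim W\ge2$. Let $\varphi$ be a polynomial on $\Phi_0+\mathrm{Hom}(V,W)$ which is bounded on the stable elements and can be expressed through fewer than $k(k-1)$ affine functions. Then $\varphi(\Phi)$ is a polynomial in $\mathrm{tr}\,\Phi$.*

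## 4 Imposing Restrictions on the System Parameters

### 4.1 Generic Restrictions

Our first result needs no assumption on $\Gamma_{p-1}$ and no upper bound on $s$.

**Proposition 1.** *Take a stable system with $q\ge2$ and $s\ge1$. For almost every $C_S\in\mathbb R^{ns\times n^2p}$ and every $c_S$, the rank condition holds, but the spectral radius of the restricted YW solution is unbounded over the stable VAR($p$) processes with the same $\Sigma_u$ and the same column space of $\Gamma_p$.*

#### 4.1.1 Illustration

Let $y_{1,t}$ and $y_{2,t}$ be independent AR(1) processes with coefficient $\rho$, and let $y_{3,t}=y_{1,t}+y_{2,t}$. Then $(n,p,q,s)=(3,1,2,1)$. Suppose that the modeler excludes the own lag from every equation. The rank condition holds, and the solution is
$$
A_1=\rho\begin{pmatrix}0&-1&1\\-1&0&1\\1&1&0\end{pmatrix},
$$
with eigenvalues $\rho,\rho,-2\rho$. For $1/2<|\rho|<1$, neither this process nor any sufficiently close process in $\mathcal M$ has a stable representation satisfying the restrictions.

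### 4.2 Exactly Identifying Affine Restrictions

The following is our main result.

**Proposition 2.** *Let $1\le s\le n-q$ and $2s<np$. Suppose that at least one of the following holds:*

*(I) the restrictions are equation-by-equation;*

*(II) $s\le n-2$ and $(p+1)s<np$.*

*Then the restrictions are exactly identifying if and only if the following three conditions hold.*

*(a) The rank condition holds at some $V\in\mathcal G$.*

*(b) There is an $s$-dimensional subspace $U\subset\mathbb R^N$ which is invariant under every $F\in\mathcal R$.*

*(c) Let $\bar F$ be the map induced by $F$ on $\mathbb R^N/U$. There is a polynomial $\psi$ such that*
$$
\det(\lambda-F|_U)=\psi(\lambda,\mathrm{tr}\,\bar F)\qquad\text{for all }F\in\mathcal R,
$$
*and for almost every $\tau\in(-d,d)$ all zeros of $\psi(\cdot,\tau)$ lie in the open unit disc.*

The modeler must therefore fix in advance the subspace that carries the extra roots. The data may influence these roots only through the sum of the genuine roots.

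**Remark 1.** Dependence on the trace does occur. For $p=s=1$ and $n\ge3$, impose $A_1e_n=\beta\left(\sum_{i<n}[A_1]_{ii}\right)e_n$. Then $U=\mathbb Re_n$ and $\psi(\lambda,\tau)=\lambda-\beta\tau$. These restrictions are exactly identifying if and only if $|\beta|\le1/(n-1)$.

**Remark 2.** If $q\ge2$ and $n<q(p+1)$, then (II) holds for every $s\le n-q$, so all affine restrictions are covered. We do not settle cross-equation restrictions when (II) fails.

For small rank deficiencies the conditions can be solved explicitly.

**Proposition 3.** *Let $q\ge2$, $1\le s\le n-q$ and $s<p$. Affine restrictions are exactly identifying if and only if they are equivalent to*
$$
A_1X\Lambda^{p-1}+\dots+A_{p-1}X\Lambda+A_pX=X\Lambda^p \tag{3}
$$
*for fixed $X\in\mathbb R^{n\times s}$ and $\Lambda\in\mathbb R^{s\times s}$, where $\Lambda$ is stable and the matrix obtained by stacking $X\Lambda^{p-1},\dots,X\Lambda,X$ has rank $s$.*

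Equation (3) declares the decaying paths $X\Lambda^t\xi$, $\xi\in\mathbb R^s$, to be solutions of the homogeneous system. In the range of Proposition 3, nothing else works. In particular, no genuinely cross-equation restriction is exactly identifying there.

### 4.3 Zero Restrictions

Zero restrictions exclude some of the regressors $y_{j,t-l}$ from each equation.

**Proposition 4.** *Let $1\le s\le n-q$ and $2s<np$. Zero restrictions are exactly identifying if and only if every equation excludes exactly $s$ regressors and there are $p_1,\dots,p_n\in\{0,\dots,p\}$, with $\sum_j(p-p_j)=s$, such that:*

*(i) every equation $i$ with $p_i>0$ excludes precisely the $y_{j,t-l}$ with $l>p_j$;*

*(ii) the variables with $p_j=0$ can be ordered so that the equation for each of them contains no lag of itself or of a later one.*

Condition (i) describes the lag truncations used by Deistler, Filler and Funovits (2011). Proposition 4 shows that they are forced, apart from the recursive block in (ii). For $s<p$ this block is empty. In that case $\binom{np}{s}^n$ patterns satisfy the rank condition generically, and $\binom{n+s-1}{s}$ of them are exactly identifying.

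**Remark 3.** The bound $2s<np$ is sharp. Given $s\le n-q$, it fails only if $p=1$ and $n\ge2d$. Split $y_t$ into blocks of sizes $d$, $d$ and $n-2d$. Let the first and third blocks depend only on the lag of the first, and let the second depend only on its own lag. For generic $V$ the solution is unique and block triangular, with diagonal blocks similar to $\Phi$, $\Phi$ and $0$. These restrictions are exactly identifying but are not of the form in Proposition 4. By Appendix F, they also violate (a)–(c).

**Remark 4.** The assumption on $\Gamma_{p-1}$ cannot be dropped. Let $p=2$, $q=n-1$ and $s=2$, with a static identity $Ly_t=0$. Exclude $y_{1,t-1}$ and $y_{2,t-2}$ from all equations, which is not a lag truncation. If $L_1L_2\neq0$, the solution is unique. The rows $LA_1$ and $LA_2$ are multiples of $L$ with a zero in position 1 and 2, respectively, so they vanish. Both extra roots are therefore zero.

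## 5 Conclusion

Generic restrictions on the system parameters of a singular VAR deliver uniqueness but, with two or more shocks, can contradict stability. Under the assumptions of Proposition 2, the restrictions that almost never contradict it are those that confine the extra roots to a subspace chosen in advance and keep them stable there. This leads to complete lists for zero restrictions and for small rank deficiencies. Cross-equation restrictions outside (II), and a characterization for singular $\Gamma_{p-1}$, remain open.

## Appendix A: Proof of Lemma 1

(i) Since $\Gamma_p=\sum_{j\ge0}F^j\tilde B\tilde B'F'^j$, the space $V$ is the smallest $F$-invariant subspace containing the columns of $\tilde B$. The YW equations fix $A_+$ on $V$ and impose nothing else. Hence the second moments determine the triple. Conversely, the recursion $x_t=\Phi x_{t-1}+\tilde B\varepsilon_t$ in $V$ determines the second moments.

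Given a triple with the stated properties, extend $\Phi$ to a companion matrix $F$. The pair induced by $(F,E)$ on $\mathbb R^N/V$ is controllable. By pole assignment, we can make $F$ stable without changing it on $V$.

(ii) Deleting the first block of coordinates maps $V$ onto the column space of $\Gamma_{p-1}$, which gives the equivalence. Then $\dim W=d+n-N=m$, and $W$ contains the columns of $\tilde B$. Since $V+E=\mathbb R^N$, any companion matrix can be modified by an element of $\mathrm{Hom}(\mathbb R^N,E)$ so that it leaves $V$ invariant. The description of $\mathcal F_V$ follows.

(iii) We have $\dim\mathcal X=sd+md=nd$. Controllability of $(\Phi,W)$ depends only on $V$, and it is generic as soon as it holds for one $V\in\mathcal G$. For $p=1$ it is trivial, since $W=V$. For $p\ge2$, let $y_{s+1},\dots,y_n$ be orthonormal white noises and put $y_{j,t}=y_{j+1,t-p+1}$ for $j\le s$. Here $\Gamma_{p-1}$ is non-singular and $\Gamma_p$ has rank deficiency $s$, so (i) supplies the required example.

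Generically, $\Phi$ also has distinct eigenvalues, by pole assignment. No left eigenvector vanishes on $W$, so a generic vector of $W$ is cyclic for $\Phi$. Thus $(\Phi,\mathrm{span}\,\tilde B)$ is controllable for generic $\tilde B$ with $q$ columns in $W$. ∎

## Appendix B: Proof of Lemma 2

Let $d=\dim V$. We use the *eigenvector coordinates* familiar from eigenstructure assignment (Moore, 1976), which are available for any $k\ge1$. Take real $\lambda_1,\dots,\lambda_d$ outside the spectrum of $\Phi_0$ and $w_1,\dots,w_d\in W$, and put $v_i=(\lambda_i-\Phi_0)^{-1}w_i$. If the $v_i$ form a basis, then $\Phi v_i=\lambda_iv_i$ defines an element of $\Phi_0+\mathrm{Hom}(V,W)$. This element is a rational function of the pairs $(\lambda_i,w_i)$ and is invariant under their permutation. Every element with distinct real eigenvalues outside the spectrum of $\Phi_0$ arises in this way. By pole assignment, distinct $\lambda_i\in(-1,1)$ yield a non-empty open set of stable maps. We work on this set.

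Let $l_1,\dots,l_d$ be the dual basis. Controllability gives $l_i|_W\ne0$. Define the gradient $G\in\mathrm{Hom}(W,V)$ by $d\varphi(\Xi)=\mathrm{tr}(G\Xi)$.

For $w\in W\cap\ker l_i$, all maps on the line $\Phi+c\,wl_i$, $c\in\mathbb R$, have the same eigenvalues. The polynomial $\varphi$ is bounded on this line and hence constant, so $l_iGw=0$. Therefore $l_iG=c_il_i|_W$ for some scalar $c_i$, that is,
$$
G=\sum_ic_i\,v_il_i|_W,\qquad d\varphi=\sum_ic_i\,d\lambda_i .
$$
The $d\lambda_i$ are linearly independent. Locally, therefore, $\varphi$ and the $c_i$ are functions of the eigenvalues alone.

The $c_i$ are rational in the eigenvector coordinates and are permuted along with them. Hence either they all coincide identically, or they are pairwise distinct at a generic point. In the first case $d\varphi$ is proportional to $d\,\mathrm{tr}$ on an open set, so $\varphi$ is a polynomial in the trace.

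Consider the second case. Along the line $\Phi+c\,wl_i$, the form $l_i$ and the vectors $v_j$, $j\neq i$, stay fixed, while
$$
\dot v_i=\sum_{j\ne i}\frac{l_j(w)}{\lambda_i-\lambda_j}v_j,\qquad \dot l_j=-\frac{l_j(w)}{\lambda_i-\lambda_j}l_i .
$$
The $c_j$ are constant along the line, so
$$
\dot G=\Big(\sum_{j\ne i}\frac{c_i-c_j}{\lambda_i-\lambda_j}\,l_j(w)\,v_j\Big)\,l_i|_W .
$$
The vector in parentheses is an injective linear function of $w\in W\cap\ker l_i$, a space of dimension $k-1$. Choose $k$ indices $i$ for which the $l_i|_W$ are independent. We obtain $k(k-1)$ independent elements in the linear span of the gradients of $\varphi$. By assumption this span has smaller dimension, a contradiction. ∎

## Appendix C: Proof of Proposition 1

The rank condition says that $\mathcal D$ is complementary to the space of maps in $\mathrm{Hom}(\mathbb R^N,E)$ that vanish on $V$. This holds for generic $C_S$.

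Put $W_B=\mathrm{span}\,\tilde B$. By Lemma 1(i), every stable element of $\Phi+\mathrm{Hom}(V,W_B)$ belongs to a process with the same $V$ and $\Sigma_u$. Choose such an element $\Phi_1$ with real eigenvalues, a left eigenvector $l$ of it, and a non-zero $w\in W_B\cap\ker l$. The last choice is possible because $q\ge2$. Then $\Phi_1+c\,wl$ is stable for all $c\in\mathbb R$. The corresponding restricted solution is $F_1+cD$, where $F_1$ is the solution for $\Phi_1$ and $D\in\mathcal D$ extends $wl$.

It suffices to show that the rational function $C_S\mapsto\mathrm{tr}\,D$ is not identically zero. Since $V$ is a proper invariant subspace and $(F,E)$ is controllable, $E\not\subseteq V$. Hence $wl$ has an extension in $\mathrm{Hom}(\mathbb R^N,E)$ with non-zero trace. This extension does not vanish on $V$, so it belongs to some $\mathcal D$ satisfying the rank condition. ∎

## Appendix D: Proof of Proposition 2

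We first record a simple bound. Let $U$ be an $s$-dimensional subspace which is invariant under some companion matrix $F$, and put $W_U=U\cap E$ and $\sigma=\dim W_U$. The subspaces $W_U,FW_U,\dots,F^{p-1}W_U$ of $U$ are independent and have dimension $\sigma$. Hence
$$
p\sigma\le s. \tag{4}
$$

### D.1 The rank condition is necessary

Suppose that, for generic $(V,\Phi)$, there is exactly one solution $F(V,\Phi)$ in $\mathcal R$. It is then a rational function of $(V,\Phi)$. We claim that, generically, *no extra root is an eigenvalue of $\Phi$*.

Fix a generic $V$ and use eigenvector coordinates on $\mathcal F_V$. If one $\lambda_i$ were identically an extra root, then by symmetry all $d$ of them would be. This is impossible because $s<d$, which proves the claim.

Near a generic point, $V$ is consequently a spectral subspace of $F(V,\Phi)$ and can be recovered smoothly from it. The map $(V,\Phi)\mapsto F(V,\Phi)$ is thus an immersion there, and $\dim\mathcal R\ge nd$.

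Now let the restrictions be exactly identifying. Stability is an open condition, so uniqueness forces $\mathcal D\to\mathrm{Hom}(V,E)$ to be injective for some $V$, and hence for generic $V$. Given injectivity, solvability is expressed by the vanishing of minors. These vanish on a set of positive measure, hence identically. The preceding argument applies and gives $\dim\mathcal D\ge nd=\dim\mathrm{Hom}(V,E)$. This proves (a).

From now on (a) is assumed. Let $\mathcal G_0$ be the non-empty Zariski-open set of $V\in\mathcal G$ at which the rank condition holds and the pairs $(\Phi,W)$ are controllable. If the restrictions are exactly identifying, then by continuity
$$
|\mathrm{tr}\,F(V,\Phi)-\mathrm{tr}\,\Phi|\le s\qquad\text{for all }V\in\mathcal G_0\text{ and all stable }\Phi\in\mathcal F_V. \tag{5}
$$
For each $V\in\mathcal G_0$, pole assignment shows that $\mathrm{tr}\,\Phi$ takes every value in $(-d,d)$ on the stable elements.

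### D.2 Given (a) and (b), exact identification is equivalent to (c)

For generic $(V,\Phi)$ we have $\mathbb R^N=V\oplus U$. For $F=F(V,\Phi)$, the map $\bar F$ is then similar to $\Phi$, and the extra roots are the eigenvalues of $F|_U$. By D.1, the two spectra are generically disjoint. Thus $V$ is the unique invariant complement of $U$, and it is obtained rationally from $F$ by solving a Sylvester equation.

Since $\dim\mathcal X=\dim\mathcal R$, the map $(V,\Phi)\mapsto F$ is a diffeomorphism between non-empty Zariski-open subsets. Exact identification is therefore equivalent to
$$
F|_U\text{ is stable for almost every }F\in\mathcal R\text{ with }\bar F\text{ stable.} \tag{6}
$$

Fix $F_0\in\mathcal R$ and put $\bar E=(E+U)/U$. The rank condition at a complement of $U$ shows that $F\mapsto\bar F$ maps $\mathcal R$ onto $\bar F_0+\mathrm{Hom}(\mathbb R^N/U,\bar E)$. The pair $(\bar F_0,\bar E)$ is controllable. Hence $F\mapsto\mathrm{tr}\,\bar F$ is a submersion from $\{F\in\mathcal R:\bar F\text{ stable}\}$ onto $(-d,d)$. It follows that (c) implies (6). It also follows that (6) implies the second part of (c) once the first part is known.

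Assume (6). Fix a real $\lambda$ outside the spectrum of $F_0|_U$, and put $\varphi(F)=\det(\lambda-F|_U)$. This polynomial is bounded wherever $\bar F$ is stable. It is therefore constant on the affine fibers of $F\mapsto\bar F$ over the stable maps, and so it is a polynomial in $\bar F$.

The map $\Theta=(F-F_0)|_U$ takes values in $W_U$, and
$$
\varphi(F)=\varphi(F_0)\det\big(I_\sigma-\Theta(\lambda-F_0|_U)^{-1}|_{W_U}\big).
$$
Composing with an affine section of $F\mapsto\bar F$, we see that $\varphi$ depends on at most $\sigma^2$ affine functions of $\bar F$. By (4) and $2s<np$, the dimension $k=n-\sigma$ of $\bar E$ satisfies $k>\sigma$ and $k\ge2$. Hence $\sigma^2<k(k-1)$, and Lemma 2 shows that $\varphi$ is a polynomial in $\mathrm{tr}\,\bar F$. Interpolation in $\lambda$ gives $\psi$.

It remains to derive (b) from (5).

### D.3 The invariant subspace under (I)

There are subspaces $U_1,\dots,U_n$ such that $\mathcal D$ consists of the $D\in\mathrm{Hom}(\mathbb R^N,E)$ with $e_i'DU_i=0$ for all $i\le n$. By (a), each $U_i$ is complementary to every $V\in\mathcal G_0$. Let $P_i(V)$ be the projection onto $V$ along $U_i$. For any fixed $F_0\in\mathcal R$,
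$$
\mathrm{tr}\,F(V,\Phi)-\mathrm{tr}\,F_0=\sum_{i\le n}e_i'(\Phi-F_0)P_i(V)e_i . \tag{7}
$$
By (5), this expression is bounded over $V\in\mathcal G_0$ and stable $\Phi$.

If $e_i\in U_i$ for all $i$, the trace is constant on $\mathcal R$. This contradicts (5), because $s<d$. So choose $j$ with $e_j\notin U:=U_j$, and put $\Pi=\sum_{i:U_i=U}e_ie_i'$. We examine the pole of (7) at subspaces that meet $U$.

First we find such subspaces with stable dynamics. Call $(\lambda^{p-1}w',\dots,\lambda w',w')'$ a *mode* if $w\in\mathbb R^n\setminus\{0\}$ and $\lambda\in(-1,1)$. Every companion matrix multiplies it by $\lambda$ modulo $E$. Hence $\mathcal F_V$ has a stable element whenever $V\in\mathcal G$ has a basis of modes.

A non-zero vector of $U$ is a sum of at most $p$ modes with distinct $\lambda$. Any $p-1$ of these are independent modulo $E$, so their span meets $E$ in dimension at most one. The modes span $\mathbb R^N$, and $N-n+1\le d$. We can therefore add further modes to obtain a basis of some $V\in\mathcal G$ that meets $U$ non-trivially.

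Consider the irreducible variety of pairs $(h,V)$, where $h\ne0$ is a linear form vanishing on $U$ and $V\subseteq\ker h$ has dimension $d$. We have just shown that the pairs for which $V\in\mathcal G$ and $\mathcal F_V$ has a stable element form a non-empty open subset. Shrink it to a non-empty open set $\mathcal O$ on which the following generic conditions hold: $he_j\ne0$, the intersection $V\cap U$ is a line $\mathbb Ru$, and $V\cap U_i=0$ whenever $U_i\ne U$.

Take $(h,V)\in\mathcal O$ and a stable $\Phi\in\mathcal F_V$. Approximate $(V,\Phi)$ by stable pairs $(V_\nu,\Phi_\nu)$ with $V_\nu\in\mathcal G_0$. The projections $P_i(V_\nu)$ with $U_i\ne U$ stay bounded, whereas the norm of $P_j(V_\nu)$ diverges. Any limit point of $P_j(V_\nu)/\|P_j(V_\nu)\|$ has range in $V\cap U$ and vanishes on $V+U$. It is thus a non-zero multiple of $uh$. Boundedness of (7) gives
$$
h\Pi(\Phi-F_0)u=0. \tag{8}
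$$

Since (8) holds on an open subset of $\mathcal F_V$, we obtain $h\Pi W=0$. For fixed $h$, the spaces $W=V\cap E$ with $(h,V)\in\mathcal O$ span $E\cap\ker h$. Hence $h\Pi$ is a multiple of $h$ on $E$, and evaluation at $e_j$ shows that the multiple is one. Now $(\Phi-F_0)u\in E$ and $h\Phi u=0$, so (8) becomes $hF_0u=0$.

For fixed $h$ the vectors $u$ span $U$, and the forms $h$ span the annihilator of $U$. Thus $F_0U\subseteq U$. As $F_0\in\mathcal R$ was arbitrary, (b) follows.

### D.4 The invariant subspace under (II)

Here $m=n-s\ge2$ and $s<pm$. We attach a complement $U(V)$ to every $V\in\mathcal G_0$ and then show that it does not move.

**Step 1: a projection attached to $V$.** The function $\mathrm{tr}\,F(V,\Phi)-\mathrm{tr}\,\Phi$ is affine on $\mathcal F_V$. By (5) and Lemma 2, it equals $\alpha+\beta\,\mathrm{tr}\,\Phi$, where $\alpha$ and $\beta$ depend on $V$ and satisfy $|\alpha|+d|\beta|\le s$. Put $\kappa=1/(1+\beta)$, so that $0<\kappa\le d/(d-s)$.

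By the rank condition, there is a unique $M\in\mathrm{Hom}(E,V)$ with $\kappa\,\mathrm{tr}\,D=\mathrm{tr}(MD|_V)$ for all $D\in\mathcal D$. If $DV\subseteq W$, then $\kappa\,\mathrm{tr}\,D=\mathrm{tr}(D|_V)$. Hence $M$ is the identity on $W$. Since $V+E=\mathbb R^N$, the map $M$ extends uniquely to a projection $P=P(V)$ onto $V$. It satisfies
$$
\mathrm{tr}(PD)=\kappa\,\mathrm{tr}\,D\qquad(D\in\mathcal D). \tag{9}
$$
No other projection onto $V$ satisfies (9), even with a different constant. Indeed, its restriction to $E$ would be a multiple of $M$ and would be the identity on $W\neq0$. The construction shows that $P(V)$ is rational and smooth on $\mathcal G_0$.

For $F=F(V,\Phi)$ we have $\mathrm{tr}(PF)=\mathrm{tr}\,\Phi=\kappa(\mathrm{tr}\,F-\alpha)$. By (9), the equality of the outer terms extends to all $F\in\mathcal R$. Therefore
$$
\sup_{V\in\mathcal G_0}|\mathrm{tr}(P(V)F)|<\infty\qquad\text{for each }F\in\mathcal R. \tag{10}
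$$

**Step 2: the kernel meets $E$ in a small subspace.** Fix $V\in\mathcal G_0$ and put $U=\ker P(V)$. Let $Y\in\mathrm{Hom}(\mathbb R^N,U)$ vanish on $U+E$. Then $P+Y$ is a projection that still satisfies (9). For generic such $Y$ its range lies in $\mathcal G_0$, so it is the projection attached to that range.

By (10), the linear function $Y\mapsto\mathrm{tr}(YF)$ is bounded on a dense set and hence zero. This means $FU\subseteq U+E$. Consequently $U$ is invariant under some companion matrix, and (4) gives
$$
\sigma=\dim W_U<m. \tag{11}
$$

**Step 3: differentiating (9).** Use block coordinates in $V\oplus U$. The subspaces near $V$ are the graphs $V_Y$ of maps $Y\in\mathrm{Hom}(V,U)$, and
$$
P(V_Y)=\binom{I}{Y}\,\big(I-JY,\ \ J\big)
$$
for a smooth function $J=J(Y)\in\mathrm{Hom}(U,V)$ with $J(0)=0$. The kernel consists of the vectors $u_Y=(-Ju,\ u-YJu)$, $u\in U$. Let $T$ be the derivative of $J$ at zero. Thus $U$ moves with velocity $-T(Y)$ when $V$ moves with velocity $Y$. Our aim is to prove $T=0$. Put
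$$
b(Y_1,Y_2)=\mathrm{tr}\big(T(Y_1)Y_2\big).
$$

Let $\mathfrak a$ be the space of trace-zero maps in $\mathrm{Hom}(V,W)$. For $\Xi\in\mathfrak a$, let $D=\begin{pmatrix}\Xi&H\\0&\Theta\end{pmatrix}$ be its extension in $\mathcal D$. Equation (9) at $V$ gives $\mathrm{tr}\,D=0$. Equation (9) at $V_Y$ then gives
$$
\mathrm{tr}\big[(I-JY)(\Xi+HY)+J\Theta Y\big]=0 .
$$
The first-order term in $Y$ yields $H=0$. Hence $\Theta$, which depends linearly on $\Xi$, takes values in $U\cap E=W_U$. The second-order term yields
$$
b(Y,\Theta Y-Y\Xi)=0\qquad\text{for all }Y. \tag{12}
$$

**Step 4: $T(ug)u=0$ for all $u\in U$ and $g\in V^*$.** Fix $u$ and put $\zeta(g)=T(ug)u$. If $\Theta u=0$, then (12) with $Y=ug$ shows that the quadratic form $Q_\Xi(g)=g\Xi\zeta(g)$ vanishes. The condition $\Theta u=0$ imposes at most $\sigma$ linear constraints on $\Xi$. By (11), the space $\{Q_\Xi:\Xi\in\mathfrak a\}$ therefore has dimension less than $m$.

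Suppose that $\zeta$ has rank $r\ge2$. As $\Xi$ ranges over $\mathrm{Hom}(V,W)$, the $Q_\Xi$ span the product of two spaces of linear forms, of dimensions $m$ and $r$. Comparing leading monomials shows that this product has dimension at least $m+r-1$. Passing to the hyperplane $\mathfrak a$ leaves at least $m$, a contradiction.

Suppose that $\zeta$ has rank one, say $\zeta(g)=\ell(g)v$. Then $Q_\Xi(g)=\ell(g)\,g(\Xi v)$. Since $m\ge2$, we have $\mathfrak av=W$, and the dimension is again $m$. Hence $\zeta=0$.

**Step 5: $b$ is symmetric.** Step 4 holds at every point of $\mathcal G_0$. It says that $\dot Pu=0$ whenever $u\in\ker P$ and the velocity of the range is of the form $ug$. Apply this at $V_Y$ with $\dot Y=ug$, noting that $u_Y\equiv u$ modulo $V_Y$. Differentiating the formula for $P(V_Y)$ and evaluating at $u_Y$ gives
$$
\dot Ju+g(Ju)\,Ju=0 .
$$
Fix $g$ and a basis $(u_i)$ of $U$, and put $\theta_i(x)=g\big(J(xg)u_i\big)$ for small $x\in U$. Applying $g$ to the last equation and polarizing in $u$ gives
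$$
\partial_i\theta_j+\partial_j\theta_i=-2\theta_i\theta_j .
$$
Saint-Venant's compatibility identity for symmetrized gradients is
$$
\partial_j^2(\partial_i\theta_i)+\partial_i^2(\partial_j\theta_j)=\partial_i\partial_j(\partial_i\theta_j+\partial_j\theta_i).
$$
It yields $\partial_j^2(\theta_i^2)+\partial_i^2(\theta_j^2)=2\,\partial_i\partial_j(\theta_i\theta_j)$. At zero we have $\theta=0$, $\partial_i\theta_i=0$, and $\partial_i\theta_j=-\partial_j\theta_i=:c$. The identity becomes $4c^2=-2c^2$, so $c=b(u_ig,u_jg)=0$.

Thus $b(u_1g_1,u_2g_2)$ is alternating in $(g_1,g_2)$. By Step 4 it is also alternating in $(u_1,u_2)$. Hence $b$ is symmetric.

**Step 6: removing $\Theta$.** Let $\mathfrak h$ consist of all pairs $(\Xi,\Theta)\in\mathfrak a\times\mathrm{Hom}(U,W_U)$ satisfying (12). Since $b$ is symmetric, (12) says that $Y\mapsto\Theta Y-Y\Xi$ is skew with respect to $b$. Hence $\mathfrak h$ is a Lie algebra under the componentwise commutator. By Step 3 it projects onto $\mathfrak a$.

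The algebra $\mathfrak a$ is an extension of the simple algebra $\mathfrak{sl}(W)$ by $\mathfrak n=\{\Xi\in\mathfrak a:\Xi W=0\}$. An ideal that maps onto $\mathfrak{sl}(W)$ contains some $\Xi$ which is invertible on $W$. Since $[\Xi,\nu]=\Xi\nu$ for $\nu\in\mathfrak n$, the ideal contains $\mathfrak n$ and equals $\mathfrak a$. It follows that $[\mathfrak a,\mathfrak a]=\mathfrak a$, and that every proper ideal has codimension at least $m^2-1$.

The pairs with $\Theta|_{W_U}=0$ form an ideal $\mathfrak k$ of $\mathfrak h$, of codimension at most $\sigma^2<m^2-1$. So $\mathfrak k$ also projects onto $\mathfrak a$. The product of any two $\Theta$ occurring in $\mathfrak k$ is zero, and therefore $[\mathfrak k,\mathfrak k]=\mathfrak a\times\{0\}$. We conclude that
$$
b(Y_1,Y_2\Xi)+b(Y_2,Y_1\Xi)=0\qquad(\Xi\in\mathfrak a).
$$
Let $0\ne w\in W$ and $Y_1w=0$. Taking $\Xi=wg$ with $g(w)=0$ gives $g\big(T(Y_1)Y_2w\big)=0$ for all $Y_2$. Thus, at every point of $\mathcal G_0$,
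$$
Yw=0\quad\Longrightarrow\quad T(Y)U\subseteq\mathbb Rw. \tag{13}
$$

**Step 7: $T=0$.** If $m\ge3$, every $Y$ of rank one annihilates two independent vectors of $W$, so (13) gives $T=0$. If $s=1$, Step 4 gives $T=0$.

There remains the case $m=2$, $s\ge2$. By (13), the space $U+\mathbb Rw$ stays constant along any path in $\mathcal G_0$ whose members contain a given non-zero $w\in E$. Write $V=V^\circ\oplus W$ with $W=\mathrm{span}(w_1,w_2)$. Since $\dim(W+W_U)\le3<n$, we can choose a small $e\in E\setminus(W+W_U)$. Put $w_3=w_1+w_2+e$ and
$$
V^{(i)}=V^\circ\oplus\mathrm{span}(w_i,w_3),\qquad U^{(i)}=\ker P(V^{(i)}),\qquad i=1,2 .
$$
Join $V$, $V^{(1)}$ and $V^{(2)}$ by segments in the graph coordinates. Along each segment one of $w_1,w_2,w_3$ remains in the subspace. Hence
$$
U^{(i)}\subset U+\mathbb Rw_i,\qquad U^{(1)}+\mathbb Rw_3=U^{(2)}+\mathbb Rw_3 .
$$
Since $(U+W)\cap E=W_U+W$, we have $w_3\notin U+W$. Intersecting the last equality with $U+W$ gives $U^{(1)}=U^{(2)}$. This subspace lies in $(U+\mathbb Rw_1)\cap(U+\mathbb Rw_2)=U$, so it equals $U$.

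Scaling $e$ to zero shows that $T(Y)=0$ whenever $Y$ vanishes on $V^\circ$ and on one of $w_1,w_2$, and maps the other to $(I-P)e$. The vectors $(I-P)e$ span $U$. Moreover, (13) gives $T(Y)=0$ if $YW=0$. These maps $Y$ span $\mathrm{Hom}(V,U)$, so $T=0$.

**Step 8: invariance.** The kernel of $P(V)$ is locally constant. Since $P$ is rational, it is one fixed subspace $U$ for all $V\in\mathcal G_0$. The projections with kernel $U$ are the maps $P+Y$, where $Y\in\mathrm{Hom}(\mathbb R^N,U)$ vanishes on $U$, and a generic one is attached to its range. As in Step 2, (10) forces $\mathrm{tr}(YF)=0$ for all these $Y$ and all $F\in\mathcal R$. Hence $FU\subseteq U$, which is (b). ∎

## Appendix E: Proof of Proposition 3

We have $s\le n-2$ and $(p+1)s<p(s+1)\le np$. Thus Proposition 2 applies under (II).

Suppose that (a)–(c) hold. By (4) and $s<p$, we have $U\cap E=0$. Every $D\in\mathcal D$ therefore vanishes on $U$, and $F|_U$ is the same for all $F\in\mathcal R$. Let the columns of $O$ be a basis of $U$, and write $FO=O\Lambda$. By (c), $\Lambda$ is stable. The lower block rows of $FO=O\Lambda$ show that $O$ is the stack of $X\Lambda^{p-1},\dots,X$ for some $X$, and the first block row is (3). These are $ns$ independent restrictions satisfied on $\mathcal R$. Since $\mathcal R$ has codimension $ns$, they define it.

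Conversely, (3) says that $FO=O\Lambda$. Let $U$ be the column space of $O$. Then (b) and (c) hold, and (a) holds at every $V\in\mathcal G$ complementary to $U$. ∎

## Appendix F: Proof of Proposition 4

We apply Proposition 2 under (I). Let $U_i$ be the coordinate subspace of the regressors excluded from equation $i$. A generic $V$ is complementary to every $s$-dimensional coordinate subspace. Hence (a) holds if and only if $\dim U_i=s$ for all $i$. Let $Z\in\mathcal R$ be the nilpotent companion matrix of $A_+=0$.

Assume (a)–(c). If $e_i\notin U$ and $g$ is a linear form vanishing on $U_i$, then $e_ig\in\mathcal D$ leaves $U$ invariant. This forces $gU=0$, so $U=U_i$. Such an index $i$ exists because $s<n$. Thus $U$ is a $Z$-invariant coordinate subspace. It is therefore spanned by the coordinates of the $y_{j,t-l}$ with $l>p_j$, for suitable $p_j$. Since $e_i\in U$ exactly when $p_i=0$, this proves (i).

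Let $\mathcal J=\{j:p_j=0\}$. Suppose that the permitted dependencies among the variables in $\mathcal J$ contain a directed cycle, possibly a loop. Put one non-zero coefficient on each edge of a simple cycle, and set all other coefficients to zero. Then $\det(I_n-\sum_lA_lz^l)=1-cz^r$ for some $c\ne0$ and $r\ge1$, so $F$ is not nilpotent. However, $\bar F=\bar Z$ is nilpotent, and (c) shows that $F|_U$ has the same characteristic polynomial as $Z|_U$. This contradiction proves that the dependencies are acyclic, which is (ii).

Conversely, assume the stated pattern, and let $U$ be spanned by the coordinates with $l>p_j$. By (i), $U$ is invariant under every $F\in\mathcal R$. So is the subspace $U_{\mathcal J}\subseteq U$ spanned by all lags of the variables in $\mathcal J$. By (ii), $F$ is nilpotent on $U_{\mathcal J}$. On $U/U_{\mathcal J}$ it acts as $Z$ does. Hence (c) holds with $\psi=\lambda^s$. ∎
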